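# ONE TRAINING PAIR DETERMINES A NON-LINEAR DISPERSIVE EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural operators for initial value problems are trained on pairs made of an initial condition and the solution at one later time. We ask how many pairs are needed when the operator is the flow of an unknown equation $u_t=\mathcal Lu+\partial_xf(u)$ of Korteweg-de Vries (KdV) type, and show that one is enough. For almost every draw of a Gaussian field of high but finite smoothness, a single pair determines **the dispersion relation at every wavenumber** and **the non-linearity on the observed range**, up to the unit of time and a constant drift. Both unknowns are infinite-dimensional, the data may be large, and the time gap is arbitrary outside a countable set. For linear equations this fails with any number of pairs. For cubic dispersion we also give a closed-form estimator of the non-linearity, whose error from one pair decays as a power of the resolution. This second result covers the equation, time gap and input distribution of a standard KdV benchmark.

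## 1 INTRODUCTION

Predicting a later state from the present one requires knowing the law of evolution. In a data-driven setting this law must be inferred from a few snapshots, often too far apart for time derivatives to be estimated. The problem is then to take the logarithm of a non-linear exponential whose value is known at only a few inputs.

**Neural Operators** Fourier and multiwavelet operators (Li et al., 2021; Gupta et al., 2021) learn the map $u_0\mapsto u(\tau)$ from hundreds or thousands of pairs. For general Lipschitz operators, the sample size cannot be polynomial in the accuracy (Kovachki et al., 2024). Anonymous (2022) proposed to save data by building the exponential form of the solution into the model. That work singles out the equations $u_t=\mathcal Lu+\mathcal Nf(u)$ and reports gains on KdV with 200 to 1000 pairs. It does not determine how many pairs this structure requires.

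**One-Shot Identification** Raissi & Karniadakis (2018) estimate the two coefficients of KdV numerically from two nearby snapshots. Boullé et al. (2026) study when one observed solution determines finitely many coefficients in a linear dictionary. Killip et al. (2023) recover a general Schrödinger non-linearity, but from the whole scattering map. We know of no earlier result that recovers a non-parametric dispersive equation from two snapshots. Appendix A gives further references.

**High Frequencies as Probes** A random field of finite smoothness contains infinitely many weak, fast waves. Their energies are almost conserved. To the orders that we need, the small change in energy depends only on the two ends of the time interval. Its first term reveals $f'(u_0(x))$, and a later term reveals $\partial_tu(0,x)$. Each high frequency thus serves as a separate experiment.

**Our Contributions** (*i*) We prove that one pair determines both $\mathcal L$ and $f$, on a single event of probability one that serves all equations (Theorem 1). (*ii*) For analytic $f$ we deduce that the pair determines the whole solution operator, subject to one discrete ambiguity in the leading coefficient (Corollary 1). (*iii*) For cubic dispersion we give an explicit estimator with an algebraic rate (Theorem 2), and bound its prediction error on new inputs (Corollary 2).

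## 2 OPERATORS FROM ONE INITIAL VALUE PROBLEM

Section 2.1 defines the equations and the data. Section 2.2 states the uniqueness results, and Section 2.3 presents the estimator.

### 2.1 Initial Value Problem

On $\mathbb T=\mathbb R/2\pi\mathbb Z$ we consider real solutions $u=\sum_k\hat u_ke^{ikx}$ of
$$u_t=\mathcal Lu+\partial_xf(u),\qquad \widehat{(\mathcal Lu)}_k=i\omega(k)\hat u_k,\qquad u(0)=u_0. \tag{1}$$
Here $f\in C^\infty(\mathbb R)$, and $\omega:\mathbb Z\to\mathbb R$ is odd. We assume that, as $k\to+\infty$,
$$\omega(k+1)-\omega(k)=ak^p+\sum_{i=1}^Ia_ik^{p_i}+o(1),\qquad a\ne0,\quad p>1,\quad 0\le p_i<p. \tag{2}$$
The coefficients, the exponents and the remainder are all unknown. In particular, $\omega$ is arbitrary on any finite set of positive wavenumbers. KdV has $p=2$, and the Kawahara equation has $p=4$. The classical energy method gives local existence and uniqueness in $H^s$ for $s>3/2$. We make no smallness assumption, and only require that the solution exists up to the observation time.

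We call $f$ *genuinely non-linear* if it is affine on no interval. A time $\tau\ne0$ is *non-resonant* if $p\notin\mathbb Z$ or $a\tau/\pi\notin\mathbb Q$. Negative times are allowed, and $[0,\tau]$ denotes the interval between $0$ and $\tau$.

**Data** The initial condition has an arbitrary mean, and
$$\hat u_k(0)=\sigma_kg_k\quad(k\ge1),\qquad 0<\sigma_k=c_0k^{-\alpha}(1+O(1/k)). \tag{3}$$
The $g_k$ are independent standard complex Gaussians. This includes the usual fields with covariance proportional to $(-\Delta+\kappa^2)^{-\alpha}$.

**Operator Problem** Given only $u_0$ and $u(\tau)$, find $\omega$, $f$ and the time-$\tau$ solution operator.

### 2.2 Identification of the Equation

**Theorem 1.** *Almost every $u_0$ drawn from (3) has the following property. Let $(\omega,f)$ and $(\tilde\omega,\tilde f)$ be any two equations of the form (1)–(2), with $f,\tilde f$ genuinely non-linear and $\alpha\ge5\max(p,\tilde p)+7$. Let $u\in C([0,\tau];H^{\alpha-1})$ and $\tilde u\in C([0,\tilde\tau];H^{\alpha-1})$ be their solutions with initial value $u_0$, where $\tau$ is non-resonant for $\omega$. If*
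$$u(\tau)=\tilde u(\tilde\tau),$$
*then $\tilde p=p$ and, with $\lambda=\tilde a/a$, there are constants $c_1,c_2$ such that*
$$\tilde\omega(k)=\lambda\omega(k)+c_1k\quad\text{for all }k\in\mathbb Z,\qquad \tilde f'=\lambda f'+c_2\quad\text{on }u_0(\mathbb T)\cup u(\tau,\mathbb T).$$

The factor $\lambda$ changes the unit of time, which cannot be identified when the time gap is unknown. The constants $c_1,c_2$ add a multiple of $u_x$ to the equation. Both equations may be chosen after seeing $u_0$, so the theorem applies to fitted models.

**Corollary 1.** *In Theorem 1, suppose that $f$ and $\tilde f$ are real analytic on $\mathbb R$. Suppose also that $p\notin\mathbb Z$, or that $p\in\mathbb Z$ and $|a\tau-\tilde a\tilde\tau|<2\pi/p!$. Then the time-$\tau$ solution operator of the first equation and the time-$\tilde\tau$ solution operator of the second have the same domain in $H^{\alpha-1}$, and agree on it.*

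Within this class, a model that reproduces one training pair exactly is exact on every test input. Both results are proved in Appendix C.

### 2.3 A Closed-Form Estimator

Write $\operatorname{Av}=K^{-1}\sum_{K\le k<2K}$. The observed normalized energy loss of mode $k$ is
$$Y_k=\sigma_k^{-2}\big(|\hat u_k(0)|^2-|\hat u_k(\tau)|^2\big).$$
The estimator correlates this loss with the initial coefficients of nearby modes:
$$F_K(x)=2\operatorname{Re}\sum_{1\le j\le K^{1/14}}j\,e^{ijx}\operatorname{Av}\big[k\,Y_k\,\bar g_k\,g_{k+j}\big]. \tag{4}$$
It involves no training or PDE solver, and it does not use the value of $\tau$.

**Theorem 2.** *Let $\alpha\ge5/2$. Almost every $u_0$ drawn from (3) has the following property. Let $\omega(k)=Ak^3$, let $f$ be smooth, and let $u$ solve (1) in $C([0,\tau];H^s)$ for all $s<\alpha-1/2$. Suppose that, for some $c>0$ and $\nu\ge1$,*
$$\operatorname{dist}(qA\tau/\pi,\mathbb Z)\ge cq^{-\nu}\qquad(q=1,2,\dots). \tag{5}$$
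*Then, with $\gamma=\min\{1/10,\ 1/(2\nu+2)\}$,*
$$\sup_x\Big|3A\,F_K(x)-f'(u_0(x))+\frac1{2\pi}\int_{\mathbb T}f'(u_0)\Big|=O(K^{-\gamma}). \tag{6}$$
*The same holds if each observed Fourier coefficient has an error of at most $K^{-\alpha-2}$.*

The implied constant depends on $u_0$, $\tau$ and the equation. For almost every $\tau$, condition (5) holds with $\nu=2$, which gives $\gamma=1/10$.

**Corollary 2.** *In Theorem 2, suppose that $A$ and the value of $f'$ at the mean of $u_0$ are known. Let $\mathcal I$ be a compact interval in the interior of $u_0(\mathbb T)$. The modes $|k|\le3K$ of the pair yield a smooth function $f_K$ with the following property. Let $v\in C([0,\tau];H^3)$ be any solution of the true equation with values in $\mathcal I$. For large $K$, the solution $v_K$ with non-linearity $f_K$ and initial value $v(0)$ exists on $[0,\tau]$, and $\|v_K(\tau)-v(\tau)\|_{H^2}=O(K^{-\gamma/4})$.*

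The proofs are in Appendix D.

## 3 THE BENCHMARK EQUATIONS

**Korteweg-de Vries** Anonymous (2022) uses $u_t=-0.5uu_x-u_{xxx}$ on a circle of length one, with $\tau=1$ and $u_0\sim\mathcal N(0,7^4(-\Delta+7^2I)^{-2.5})$. Rescaling to $\mathbb T$ gives $\alpha=5/2$ and $A\tau/\pi=8\pi^2$. The irrationality exponent of $\pi^2$ is less than $6$ (Rhin & Viola, 1996), so (5) holds with $\nu=5$. KdV solutions are global. Theorem 2 therefore recovers $f'$ on $u_0(\mathbb T)$, up to a constant, at rate $K^{-1/12}$ from one sample of this distribution. It does not use the fact that $f$ is quadratic.

**Kuramoto–Sivashinsky** This equation damps the high frequencies on which our argument relies, and our theorems do not cover it.

## 4 ROLE OF THE HYPOTHESES

(*i*) *Non-linearity is necessary.* Let $f=0$, and add multiples of $2\pi/\tau$ to finitely many values of $\omega$, keeping it odd. The solution operator is unchanged, so no number of pairs determines $\omega$. Theorem 1 shows that a genuine non-linearity, however weak, removes this mode-by-mode ambiguity.

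(*ii*) *A restriction on the range is necessary for smooth $f$.* Changing $f$ away from the values taken by $u$ leaves the pair unchanged. The range can be enlarged by adding a fixed smooth function to $u_0$. By the Cameron–Martin theorem, this preserves all our almost sure statements.

(*iii*) *The other restrictions may be removable.* We do not claim that the threshold on $\alpha$, the exclusion of resonant times, or the exponent $\gamma$ is sharp. Theorem 1 needs smoother data than the benchmark, and it gives no rate for $\omega$.

## 5 FUTURE DIRECTIONS AND CONCLUSION

For dispersive equations of KdV type, spatial resolution can take the place of training samples, and one resolved pair determines the equation. The optimal trade-off between resolution, noise and sample size remains open. So do the extensions to weaker dispersion ($p\le1$) and to several space dimensions.

## REFERENCES

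Anonymous. Non-linear operator approximations for initial value problems. Submission to ICLR, 2022.

A. Babin, A. Ilyin, and E. Titi. On the regularization mechanism for the periodic Korteweg-de Vries equation. *Comm. Pure Appl. Math.*, 2011.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ENS*, 1981.

N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

M. B. Erdoğan and N. Tzirakis. Global smoothing for the periodic KdV evolution. *IMRN*, 2013.

G. Gupta, X. Xiao, and P. Bogdan. Multiwavelet-based operator learning for differential equations. arXiv:2109.13459, 2021.

Y. He, H. Zhao, and Y. Zhong. How much can one learn a partial differential equation from its solution? *Found. Comput. Math.*, 2024.

T. Helin, M. Lassas, and L. Oksanen. Inverse problem for the wave equation with a white noise source. *Comm. Math. Phys.*, 2014.

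*Inverse problems with a single random measurement.* arXiv:2612.13517, 2026.

B. Kaltenbacher and W. Rundell. On the identification of a nonlinear term in a reaction-diffusion equation. *Inverse Problems*, 2019.

R. Killip, J. Murphy, and M. Visan. The scattering map determines the nonlinearity. *Proc. AMS*, 2023.

N. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. Preprint, 2024.

L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.

G. Nenciu. Adiabatic theory: stability of systems with increasing gaps. *Ann. Inst. H. Poincaré Phys. Théor.*, 1997.

S. Oh and A. Stefanov. Smoothing and growth bound of periodic generalized Korteweg-de Vries equation. *J. Hyperbolic Differ. Equ.*, 2021.

M. Raissi and G. E. Karniadakis. Hidden physics models: machine learning of nonlinear partial differential equations. *J. Comput. Phys.*, 2018.

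G. Rhin and C. Viola. On a permutation group related to $\zeta(2)$. *Acta Arith.*, 1996.

## A RELATED WORK

**Inverse Problems** Using one random input in place of infinitely many experiments is an established idea. See Helin et al. (2014) for linear waves, and arXiv:2612.13517 for problems that include semilinear elliptic equations. He et al. (2024) study identification from a solution observed over a time interval. Kaltenbacher & Rundell (2019) recover a reaction term from final-time data, with known diffusion and under a range condition.

**Methods** Lemma 3 is an elementary form of the paralinearization of Bony (1981). Lemma 4 adapts the adiabatic iteration for systems with growing spectral gaps (see Nenciu, 1997). Appendix D uses normal forms of the kind that Babin et al. (2011), Erdoğan & Tzirakis (2013) and Oh & Stefanov (2021) used to prove smoothing. Our contribution is to show that the boundary terms of these expansions can be separated using one pair, and that they determine the equation.

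## B PRELIMINARY LEMMAS

A *power sum* is a finite sum $\sum_ic_ik^{q_i}$ with real $c_i$ and $q_i\ge0$. By (2), for fixed $n\ne0$ the difference $\omega(k+n)-\omega(k)$ is a power sum with leading term $nak^p$, plus $o(1)$. Set
$$G_k(t)=\hat u_k(t)/\sigma_k,\qquad Z_k=1+\sup_{l\ge1}\frac{|g_l|}{1+|l-k|}.$$
Then $Z_{k+j}\le(1+|j|)Z_k$.

**Lemma 1.** *The following hold with probability one.*

*(a) No $g_k$ vanishes, $u_0$ is constant on no interval, $g_k=O(\log k)$, and $\operatorname{Av}Z_k^4=O(1)$.*

*(b) For each integer $R$,*
$$\operatorname{Av}e^{i\vartheta(k)}\big(|g_k|^2g_{k+n}\bar g_{k+j}-\delta_{nj}\big)=O(K^{-1/3}),\qquad \operatorname{Av}e^{i\vartheta(k)}g_k^2\,\bar g_{k+n}\bar g_{k+j}=O(K^{-1/3}).$$
*These bounds are uniform over $0<|j|,|n|\le K/2$, and over power sums $\vartheta$ with at most $R$ terms, $|c_i|\le K^R$ and $q_i\le R$.*

*Proof.* For distinct rational points $x,y$, the Gaussian $u_0(x)-u_0(y)$ is non-degenerate. The bound on $g_k$ follows from Borel–Cantelli. The bound on $Z_k$ then follows from $Z_k^4\lesssim1+\sum_l|g_l|^4(1+|l-k|)^{-4}$ and the strong law.

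In (b), each summand is centered and shares Gaussians with at most six others. The summands thus split into seven families, each consisting of independent variables. By the Marcinkiewicz–Zygmund inequality, each average has $L^q$ norm at most $C_qK^{-1/2}$ for every $q$. It therefore exceeds $K^{-1/3}$ with probability smaller than any power of $1/K$.

The allowed $\vartheta$ have a $K^{-1}$-net, in the supremum norm on $[K,2K]$, of size polynomial in $K$. Take a union bound over the net and over $j,n$, and apply Borel–Cantelli. Passing from the net to all $\vartheta$ costs $O(K^{-1}\log^4K)$. □

We fix $u_0$ in this event. All remaining arguments are deterministic.

**Lemma 2.** *If $T$ is non-resonant for $\omega$, then $\operatorname{Av}e^{iT(\omega(k+n)-\omega(k))}\to0$ for each $n\ne0$.*

*Proof.* Discard the $o(1)$ term. By van der Corput's theorem, a sequence is equidistributed modulo $2\pi$ if its differences at every positive shift are. Apply this $\lceil p\rceil-1$ times. If $p\notin\mathbb Z$, we reach a power sum with leading exponent in $(0,1)$. Otherwise we reach a sequence whose increments converge to an irrational multiple of $\pi$. Both are equidistributed (Kuipers & Niederreiter, 1974, Ch. 1, §§2–3). □

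**Lemma 3.** *Let $u$ range over a bounded set of $H^s$, $s>1/2$, and let $0<\theta<1$. Let $h$ be the part of $u$ with frequencies $|l|>K^\theta$, and put $v=u-h$. Then*
$$f(u)=f(v)+f'(u)h+R,\qquad R=-\tfrac12f''(u)h^2+O(|h|^3).$$
*The part of $f(v)$ with frequencies $|l|\ge K/4$ is $O(K^{-N})$ in $L^2$ for every $N$.*

*Proof.* The identity is Taylor's formula at $u$. Since $v$ is bounded in $L^\infty$, Moser's estimate gives $\|f(v)\|_{H^r}\lesssim1+\|v\|_{H^r}\lesssim K^{\theta r}$ for every integer $r$. The high-frequency part is thus $O(K^{-(1-\theta)r})$. □

## C PROOF OF THEOREM 1

### C.1 An almost conserved energy

Put $s=\alpha-1$ and $b=f'(u)$. The equation gives $u,b\in C^r([0,\tau];H^{s-r(p+1)})$ for $r\le3$. Since $\alpha\ge5p+7$, the sequence $\hat b(t)$ is $C^3$ in time for the norm
$$\|x\|=\sum_j(1+|j|)^{2p+2}|x_j|.$$
This norm is submultiplicative under convolution.

Let $K$ be large and $3K/4\le k\le5K/2$. Put $\varepsilon=k^{1-p}$. Vectors below depend on $k$ and are indexed by $|j|\le K/3$. We write $\langle x,y\rangle=\sum\bar x_jy_j$, $\|x\|_2^2=\langle x,x\rangle$, and $e_0$ for the unit vector at $j=0$. Define
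$$z_j=e^{-i\int_0^t(\omega(k)+k\hat b_0)}\Big(\frac k{k+j}\Big)^{1/2}\frac{\hat u_{k+j}}{\sigma_k}.$$
Define also a real diagonal matrix $D$, and a Hermitian matrix $W$ with zero diagonal, by
$$D_j=\omega(k+j)-\omega(k)+j\hat b_0,\qquad W_{jn}=\sqrt{(k+j)(k+n)}\;\hat b_{j-n}\quad(j\ne n).$$
By (2), $|D_j|\gtrsim|j|k^p$. On vectors with $x_0=0$, the operator $D^{-1}$ thus has norm $O(k^{-p})$, and its first three time derivatives have norm $O(k^{-2p})$. The operator $W$ and its first three time derivatives have norm $O(k)$.

We claim that
$$\dot z=i(D+W)z+\rho,\qquad|\langle x,\rho\rangle|\lesssim k^{-2p}\|x\|\quad\text{for all }x. \tag{7}$$
Apply Lemma 3 with $\theta=3/4$. For $l=k+j$ it gives
$$\widehat{f(u)}_l=\sum_{m\ge K/4}\hat b_{l-m}\hat u_m+O(K^{-3s/2}).$$
Here we used $\|R\|_{L^1}\lesssim\|h\|_{L^2}^2$. We also used Cauchy–Schwarz on the terms with $m<K/4$ and $|m|>K^\theta$, for which $|l-m|\ge K/6$.

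The terms with $|m-k|\le K/3$, together with $\mathcal L$, give $i(D+W)z$. The error term contributes $O(K^{1+\alpha-3s/2})=O(k^{-2p})$ to $\rho_j$. In the remaining terms, $|\hat u_m|/\sigma_k\lesssim K$ and $|j|+|l-m|>K/3$. They contribute $O(K^2K^{-2p-2}\|x\|\|\hat b\|)$ to $\langle x,\rho\rangle$. This proves (7).

For $\psi$ with $\psi_0=0$, put $\phi=e_0+\psi$ and
$$N(\psi)=W\phi-(W\phi)_0\,\phi,\qquad E(\psi,z)=\frac{|\langle\phi,z\rangle|^2}{\|\phi\|_2^2}.$$

**Lemma 4.** *For large $K$, the equation $\psi^{(0)}=-D^{-1}N(\psi^{(0)})$ has, at each time, a unique solution in the unit ball. There is a vector $\psi(t)$ with $\psi_0=0$ such that*
$$\psi^{(0)}=-D^{-1}We_0+O(\varepsilon^2),\qquad\psi=\psi^{(0)}+iD^{-2}\dot We_0+o(k^{1-2p}), \tag{8}$$
$$E(\psi,z)\big|_{t=\tau}-E(\psi,z)\big|_{t=0}=o(k^{1-2p})Z_k^2. \tag{9}$$
*Moreover $|z_j|\lesssim(1+|j|)Z_k$. With $c=\int_0^\tau\hat b_0$, for fixed $n$ and $K\le k<2K$,*
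$$\overline{G_k(\tau)}\,G_{k+n}(\tau)=e^{i\tau(\omega(k+n)-\omega(k))+inc}\,\bar g_kg_{k+n}+O(\varepsilon Z_k^2). \tag{10}$$

*Proof.* **Construction.** Solve successively
$$D\psi^{(0)}+N(\psi^{(0)})=0,\qquad D\psi^{(r)}+N(\psi^{(r)})=-i\dot\psi^{(r-1)}\quad(r=1,2).$$
On the unit ball of $C^q([0,\tau];\|\cdot\|)$, $q\le3$, the map $D^{-1}N$ has size and Lipschitz constant $O(\varepsilon)$. The contraction principle gives
$$\|\psi^{(r)}\|_{C^{3-r}}\lesssim\varepsilon,\qquad\|\psi^{(r)}-\psi^{(r-1)}\|_{C^{3-r}}\lesssim\varepsilon k^{-rp}.$$
Set $\psi=\psi^{(2)}$. Since $N(0)=We_0$, the first formula in (8) holds in $C^3$. The second follows from it and from $\psi^{(1)}-\psi^{(0)}=-iD^{-1}\dot\psi^{(0)}+O(\varepsilon^2k^{-p})$.

With $\mu_k=(W\phi)_0$ we have
$$\dot\phi=i(D+W-\mu_k)\phi+\chi,\qquad\chi=\dot\psi^{(2)}-\dot\psi^{(1)}=O(k^{1-3p}).$$
Because $D+W$ is Hermitian,
$$\tfrac d{dt}\langle\phi,z\rangle=i\bar\mu_k\langle\phi,z\rangle+\langle\chi,z\rangle+\langle\phi,\rho\rangle,\qquad\tfrac d{dt}\|\phi\|_2^2=2(\operatorname{Im}\mu_k)\|\phi\|_2^2+2\operatorname{Re}\langle\phi,\chi\rangle.$$

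**Amplitudes.** Suppose that $\sup_t|G_l(t)|\lesssim l^\beta Z_l$ for all $l$, with some $\beta\ge0$. This holds for $\beta=1$, since $s=\alpha-1$. Then $|z_j|\lesssim(1+|j|)k^\beta Z_k$, and $\xi=\langle\phi,z\rangle/\|\phi\|_2$ satisfies
$$\xi=z_0+O(\varepsilon k^\beta Z_k),\qquad\dot\xi=i(\operatorname{Re}\mu_k)\xi+o(k^{1-2p})k^\beta Z_k. \tag{11}$$
Hence $|G_k(t)|\le|g_k|+O(\varepsilon k^\beta Z_k)$, so $\beta$ can be replaced by $\max(\beta+1-p,0)$. After finitely many repetitions, $\beta=0$. This proves the bound on $z_j$, and (11) then gives (9).

**Phases.** By (11),
$$G_k(\tau)=\exp\Big(i\tau\omega(k)+ikc+i\int_0^\tau\operatorname{Re}\mu_k\Big)g_k+O(\varepsilon Z_k).$$
For (10) it suffices to show that $\mu_{k+1}-\mu_k=O(\varepsilon)$. Replacing $k$ by $k+1$ changes $W$ by $O(1)$. By (2) it changes $D_j$ by $O(|j|k^{p-1})$, and hence $D^{-1}$ by $O(k^{-p-1})$. The fixed point $\psi^{(0)}$ therefore changes by $O(\varepsilon/k)$. By (8), so does $\psi$. Since $\mu_k=(W\psi)_0$, the claim follows. □

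### C.2 Separating the two snapshots

Apply Lemma 4 to both equations. By the *two ends* we mean the initial time and the respective final times. At each end the solutions agree, so $z$ and $\tilde z$ differ by a scalar of modulus one. If $p\ne\tilde p$, we use the weaker of the two norms.

**Lemma 5.** *Let $\delta_k\gtrsim k^{1-2p}+k^{1-2\tilde p}$. Suppose that, at each end, $(\psi-\tilde\psi)/\delta_k$ is bounded in norm and each of its coordinates converges as $K\to\infty$, uniformly for $K\le k<2K$. Then all these limits are zero.*

*Proof.* Both $\psi$ and $\tilde\psi$ are $o(1)$, so at each end
$$E(\psi,z)-E(\tilde\psi,\tilde z)=2\operatorname{Re}\big(\bar z_0\langle\psi-\tilde\psi,z\rangle\big)+o(\delta_k)Z_k^2.$$
Denote the limits at the two ends by $x_n$ and $y_n$. Subtract the two versions of (9), divide by $\delta_k$, and use (10). With $\vartheta_n(k)=\tau(\omega(k+n)-\omega(k))+nc$, we obtain for every fixed $J$
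$$\operatorname{Re}\sum_{0<|n|\le J}\big(\bar y_ne^{i\vartheta_n(k)}-\bar x_n\big)\bar g_kg_{k+n}=\big(o(1)+O(1/J)\big)Z_k^2.$$
The term $O(1/J)$ bounds the coordinates $|n|>J$, by the weight in the norm.

Fix $j\ne0$, multiply by $g_k\bar g_{k+j}$, and average. By Lemmas 1(b) and 2, the left side tends to $-\bar x_j/2$ when $J\ge|j|$. By Lemma 1(a), the right side is $o(1)+O_j(1/J)$. Letting $J\to\infty$ gives $x_j=0$. Multiplying instead by $e^{-i\vartheta_j(k)}g_k\bar g_{k+j}$ gives $y_j=0$. □

### C.3 The non-linearity

By (8), $\psi/k^{1-p}$ is bounded, and its $n$th coordinate tends to $-\hat b_n/(an)$.

Suppose that $p<\tilde p$. Lemma 5 with $\delta_k=k^{1-p}$ shows that $f'(u_0)$ is constant. Then $f$ is affine on $u_0(\mathbb T)$, which is excluded. The case $\tilde p<p$ is excluded in the same way.

Thus $p=\tilde p$, and Lemma 5 gives $\hat b_n/a=\hat{\tilde b}_n/\tilde a$ for $n\ne0$ at both ends. So $\tilde f'-\lambda f'$ is constant on $u_0(\mathbb T)$ and on $u(\tau,\mathbb T)$. Both intervals contain the conserved mean, so the two constants agree.

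### C.4 The dispersion relation

Replace $(\tilde\omega,\tilde f,\tilde\tau)$ by $(\tilde\omega/\lambda,\tilde f/\lambda,\lambda\tilde\tau)$. This preserves the final state. Now $\tilde a=a$, and $W=\tilde W$ at both ends.

By (2), the increments of $\omega-\tilde\omega$ equal $(d+o(1))k^q$, where either $0<q<p$ and $d\ne0$, or $q=0$. Hence $\|\tilde D^{-1}-D^{-1}\|\lesssim k^{q-2p}$. Subtracting the fixed point equations at either end gives
$$\psi^{(0)}-\tilde\psi^{(0)}=(\tilde D^{-1}-D^{-1})N(\tilde\psi^{(0)})-D^{-1}\big(N(\psi^{(0)})-N(\tilde\psi^{(0)})\big).$$
The last term is $O(\varepsilon)$ times the left side in norm, and $N(\tilde\psi^{(0)})=We_0+O(k\varepsilon)$. Together with (8), this yields
$$\psi-\tilde\psi=(\tilde D^{-1}-D^{-1})We_0+i\big(D^{-2}\dot W-\tilde D^{-2}\dot{\tilde W}\big)e_0+o(k^{1+q-2p}).$$

Apply Lemma 5 with $\delta_k=k^{1+q-2p}$. If $q>0$, the limits are $d\,\hat b_n/(a^2n)$. Then $f'(u_0)$ is again constant, which is impossible. So $q=0$, and the limits are
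$$\frac{n\kappa\,\hat b_n+i\,\partial_t(\hat b_n-\hat{\tilde b}_n)}{a^2n^2},\qquad\kappa=d+\hat b_0-\hat{\tilde b}_0.$$
Their vanishing at $t=0$ says that $\partial_t(b-\tilde b)-\kappa\,\partial_xb$ is constant in $x$ at that time. Since $f''=\tilde f''$ on $u_0(\mathbb T)$, this reads
$$f''(u_0)\,w=\text{const},\qquad w=u_t(0)-\tilde u_t(0)-\kappa\,\partial_xu_0.$$

The function $w$ is real and continuous with mean zero. It vanishes somewhere, so the constant is zero. The set where $f''(u_0)\ne0$ is dense, because $u_0$ is constant on no interval and $f$ is genuinely non-linear. Therefore $w=0$.

Finally, $f'(u_0)-\tilde f'(u_0)=\hat b_0-\hat{\tilde b}_0$ at $t=0$. The two equations thus give
$$0=\hat w_k=i\big(\omega(k)-\tilde\omega(k)-dk\big)\hat u_k(0).$$
No $g_k$ vanishes, so $\omega(k)-\tilde\omega(k)=dk$ for all $k$. Undoing the rescaling proves Theorem 1. □

### C.5 Proof of Corollary 1

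Put $T=\tau-\lambda\tilde\tau$, with the original $\tilde\tau$. Compare (10) for the two equations with $n=1$. For some constant $c'$,
$$(\zeta_k-1)\,\bar g_kg_{k+1}=o(1)Z_k^2,\qquad\zeta_k=e^{iT(\omega(k+1)-\omega(k))+ic'}.$$
Multiply by $g_k\bar g_{k+1}$ and average. Lemma 1 gives $\operatorname{Av}\zeta_k\to1$.

If $p\notin\mathbb Z$, Lemma 2 forces $T=0$. If $p\in\mathbb Z$, note that $\operatorname{Av}|\zeta_k-1|^2\to0$. Taking $p$th differences of the phase gives $e^{ip!\,aT}=1$. Since $aT=a\tau-\tilde a\tilde\tau$, the hypothesis again forces $T=0$.

By analyticity, $\tilde f'=\lambda f'+c_2$ on $\mathbb R$. The rescaled second equation is thus the first one plus a constant multiple of $u_x$. The two solution operators therefore differ by a fixed translation, which leaves $u(\tau)$ invariant. By (10) and Lemma 1, $u(\tau)$ has two consecutive non-zero Fourier coefficients. So the translation is trivial. □

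## D PROOF OF THEOREM 2

Rescale time so that $A=1$. This replaces $f$ by $f/A$ and $\tau$ by $T=A\tau$. Let $m(t)$ be the mean of $f'(u)$, and replace $u(t,x)$ by $u(t,x-\int_0^tm)$. This changes neither $u_0$ nor $Y_k$. In this appendix $b=f'(u)-m$ and $\mathcal A=\partial_t+\partial_x^3$, so that
$$\mathcal Au=\partial_x(f(u)-mu)=bu_x.$$

Put $s=\alpha-1/2\ge2$, and take $h,v,R$ from Lemma 3. We write $O^*(K^c)$ for $O(K^{c+\eta})$, where $\eta>0$ can be made arbitrarily small by taking $\theta$ close to $1$. The operator $\partial_x^{-1}$ removes the mean and takes the mean-zero primitive. Set $B=\partial_x^{-1}b$ and $H=\partial_x^{-1}h$. Then
$$\|h\|_{L^2}=O^*(K^{-s}),\qquad\|\hat h\|_{\ell^1}=O^*(K^{1/2-s}),\qquad\|H\|_{L^2}=O^*(K^{-s-1}).$$
For $U_l=e^{-il^3t}\hat h_l$, the equation gives $\|\dot U\|_{\ell^2}=O^*(K^{1-s})$.

For a function $F(t,x)$, define
$$[F]_k=\int_0^Te^{-ik^3t}\hat F_k\,dt.$$
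Then $[\mathcal AF]_k=e^{-ik^3T}\hat F_k(T)-\hat F_k(0)$. In Steps 1–3 these sequences are measured in $\ell^2(K\le k<2K)$, and convolutions are bounded by Young's inequality.

**Step 1: the remainder.** We show that
$$[R]=O^*(K^{-s-9/4}). \tag{12}$$
The cubic part of $R$ is $O^*(K^{1-3s})$ in $L^2$. Let $q=f''(u)$. Its modes $|j|>K^{1/2}$ have $\ell^1$ norm $O^*(K^{-3/4})$, and contribute $O^*(K^{-1/4-2s})$ to $[qh^2]$. Both bounds suffice, since $s\ge2$.

The other terms are $\hat q_jU_lU_ne^{i\Phi t}$, with $j+l+n=k$, $|j|\le K^{1/2}$ and $|l|,|n|>K^\theta$. Their phase satisfies
$$|\Phi|=\big|(k-j)^3-k^3-3ln(k-j)\big|\gtrsim K^{2+\theta}.$$
Since $q_t$ is bounded in $H^r$ for every $r<-1$, we have $\sum_{|j|\le K^{1/2}}|\partial_t\hat q_j|=O^*(K^{3/4})$. Integration by parts in time bounds these terms by $O^*(K^{-3}K^{3/2-2s})$. This proves (12).

**Step 2: coefficients of mean zero.** We show that, for $c=\mathcal AB$ and for $c=B^2b$,
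$$[ch]=O^*(K^{-s-1/4}),\qquad[cH]=O^*(K^{-s-5/4}). \tag{13}$$
Both functions have mean zero, since $B$ has mean zero and $B^2b=\partial_x(B^3/3)$. The chain rule, justified by approximation, gives
$$\mathcal AB=\partial_x^{-1}\Big(f''(u)bu_x+\tfrac32\partial_x\big(f'''(u)u_x^2\big)-\tfrac12f''''(u)u_x^3\Big).$$
Thus each $c$ is bounded in $H^r$ for all $r<1$. It is also a function of $u\in H^{13/8}$, with values in $H^{5/8}$, that is Lipschitz on bounded sets.

Now $u$ is bounded in $H^r$ for $r<2$, and Lipschitz in time in $H^r$ for $r<-1$. By interpolation, $u$ is Hölder in time in $H^{13/8}$, with any exponent below $1/8$. The same therefore holds for $\hat c$ in $\ell^1$.

Discard the modes $|j|>K/2$ of $c$, and mollify the others in time at scale $K^{-2}$. The error in $\ell^1$ is $O^*(K^{-1/4})$, and the new time derivative is $O^*(K^{7/4})$. For $0<|j|\le K/2$ we have $|(k-j)^3-k^3|\gtrsim K^2$. One integration by parts gives (13).

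**Step 3: the normal form.** For $C=B$ and $C=B^2/2$ we use the identity
$$\mathcal A(CH)=(\mathcal AC)H+C\,\mathcal AH+3\partial_x(C_xh).$$
Here $\mathcal AH$ is the part of $f(u)-mu$ with frequencies $|l|>K^\theta$. Hence $Q=\mathcal AH-bh$ is $O^*(K^{-s})$ in $L^2$. By Lemma 3, its part with $|l|\ge K/2$ is $O^*(K^{1/2-2s})$. The modes $|j|\ge K/2$ of $C$ have $\ell^1$ norm $O(K^{-2})$. It follows that $[CQ]=O^*(K^{-s-3/2})$, and
$$3ik[C_xh]=[\mathcal A(CH)]-[(\mathcal AC)H]-[Cbh]+O^*(K^{-s-3/2}). \tag{14}$$

First take $C=B^2/2$. Then $\mathcal AC=B\,\mathcal AB+3bb_x$ is bounded, so the first two terms on the right are $O^*(K^{-s-1})$. By (13) we get $[Bbh]=O^*(K^{-s-5/4})$.

Next take $C=B$. The last bound and (13) give $3ik[bh]=[\mathcal A(BH)]+O^*(K^{-s-5/4})$.

By Lemma 3, $[\mathcal Au]=ik[bh]+ik[R]$ up to an error smaller than every power of $1/K$. Using (12), we conclude that
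$$[\mathcal A(u-BH/3)]=O^*(K^{-s-5/4}). \tag{15}$$

**Step 4: averaging.** Divide (15) by $\sigma_k\asymp K^{-s-1/2}$, and put
$$X_k(t)=G_k(t)-\frac1{3k}\sum_{0<|n|\le K/2}\frac{\overline{\hat b_n(t)}}n\,G_{k+n}(t).$$
For these $n$ we have $\sigma_{k+n}/((k+n)\sigma_k)=k^{-1}(1+O(|n|/K))$. Also $\hat b\in\ell^1$, and the modes $|n|>K/2$ of $B$ have $\ell^1$ norm $O(K^{-2})$. So (15) gives, in root mean square over $K\le k<2K$,
$$X_k(T)=e^{ik^3T}X_k(0)+O^*(K^{-5/4}).$$
In particular $G_k(T)=e^{ik^3T}g_k+O^*(K^{-1})$ in root mean square, on this block and on the adjacent dyadic blocks.

Put $\vartheta_n(k)=T((k+n)^3-k^3)$. Taking squared moduli and using Cauchy–Schwarz, we find
$$kY_k=\frac23\operatorname{Re}\sum_{0<|n|\le K/2}\frac{\overline{\hat b_n(0)}-\overline{\hat b_n(T)}\,e^{i\vartheta_n(k)}}n\,\bar g_kg_{k+n}+r_k,\qquad\operatorname{Av}|r_k|=O^*(K^{-1/4}).$$
Multiply by $\bar g_kg_{k+j}=O(\log^2K)$ and apply Lemma 1(b). Uniformly for $1\le j\le K^{1/14}$,
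$$3j\operatorname{Av}\big[kY_k\bar g_kg_{k+j}\big]=\hat b_j(0)-\hat b_j(T)\operatorname{Av}e^{-i\vartheta_j(k)}+j\,O^*(K^{-1/4}). \tag{16}$$

The difference $\vartheta_j(k+r)-\vartheta_j(k)$ is linear in $k$ with slope $6Tjr$. By van der Corput's inequality and (5), for $1\le M\le K$,
$$\big|\operatorname{Av}e^{-i\vartheta_j}\big|^2\lesssim M^{-1}+(jM)^\nu/K.$$
Take $M\asymp(K/j^\nu)^{1/(\nu+1)}$, or use the trivial bound if this is below one. We obtain $|\operatorname{Av}e^{-i\vartheta_j}|\lesssim j^{1/2}K^{-1/(2\nu+2)}$.

Now sum (16) over $j\le J=K^{1/14}$. We have $\sum_j|j|^{1/2}|\hat b_j(T)|<\infty$ and $\sum_{|j|>J}|\hat b_j(0)|=O^*(K^{-3/28})$. Also $J^2K^{-1/4}=K^{-3/28}$. Hence
$$\|3F_K-b(0)\|_{L^\infty}=O^*(K^{-3/28})+O(K^{-1/(2\nu+2)}).$$
Since $3/28>1/10$, this proves (6).

Errors of size $K^{-\alpha-2}$ in the observed coefficients change the $G_k$ by $O(K^{-2})$. They change each average in (4) by $O^*(K^{-1})$, which is absorbed in (16). □

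**Proof of Corollary 2.** The Fourier sum of $u_0$ of degree $K$ is uniformly within $O(1/K)$ of $u_0$. Fix a compact interval in the interior of $u_0(\mathbb T)$ that contains $\mathcal I$ and the mean of $u_0$ in its own interior. For $y$ in this interval, let $x(y)$ be the first point at which the Fourier sum equals $y$.

By (6), $3AF_K(x(y))$ equals $f'(y)$ up to a constant and a uniform error $O(K^{-\gamma})$. The known value of $f'$ fixes the constant. Mollify at scale $K^{-\gamma/4}$ and extend smoothly. This defines $f_K'$ with $\|f_K'-f'\|_{C^3}=O(K^{-\gamma/4})$ on a fixed neighborhood of $\mathcal I$.

The difference $w=v_K-v$ solves
$$w_t+Aw_{xxx}=f_K'(v_K)w_x+\big(f_K'(v_K)-f_K'(v)\big)v_x+(f_K'-f')(v)\,v_x.$$
While $\|w\|_{H^2}$ stays below a small fixed constant, the $H^2$ energy estimate gives
$$\tfrac d{dt}\|w\|_{H^2}\lesssim\|w\|_{H^2}+K^{-\gamma/4}.$$
Since $w(0)=0$, Gronwall's inequality and continuation in $H^2$ complete the proof. □
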